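# Dimension-Free Gradient-Norm Minimization by Shrinking Balls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the dimension-free gradient-query bound for convex optimization in $\ell_p$. Let $2\le p<\infty$, $1<\kappa\le2$, and $q=p/(p-1)$. If $\nabla f$ is $(\kappa-1)$-Hölder with constant $L$ and a minimizer lies within distance $R$ of the starting point, then $O(1+(LR^{\kappa-1}/\varepsilon)^{p/(\kappa p+\kappa-p)})$ gradient queries suffice to reach $\|\nabla f(x)\|_q\le\varepsilon$. The earlier proofs accumulate regularizers, track the regularized minimizers, and invoke a composite acceleration theorem. We instead minimize $f$ itself approximately over a ball, recenter at the result, halve the radius, and repeat. One midpoint inequality, valid in every norm, analyzes this loop. The inner routine is classical, and we prove its rate in full. The resulting constant is explicit and independent of $p$, every step has a closed form, and the same proof covers Schatten-$p$ spaces.

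## 1 Introduction

A standard way to obtain a small gradient from a method for function values is to regularize the objective [15]. The sharp rate for Hölder gradients in $\ell_p$ was obtained by adding a new regularizer at every scale [8, 16]. We show that the objective can be left unchanged, and that this removes most of the proof. This section fixes the model, states the theorem, and compares the two arguments.

### 1.1 Problem, oracle model, and earlier proofs

Let $d\ge1$, $2\le p<\infty$, $1<\kappa\le2$, and $L,R\ge0$. We abbreviate $\|\cdot\|=\|\cdot\|_p$ and $\|\cdot\|_*=\|\cdot\|_q$, where $q=p/(p-1)$, and denote closed $\ell_p$ balls by $B(c,r)$. The objective $f:\mathbb R^d\to\mathbb R$ is convex and differentiable, with

$$\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|^{\kappa-1}\qquad(x,y\in\mathbb R^d).\tag{1.1}$$

We are given a point $x_0$ such that

$$B(x_0,R)\text{ contains a global minimizer of }f.\tag{1.2}$$

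We use the deterministic exact-real model of [8, Definition 1.1]. A method receives $x_0,L,R,p,\kappa,\varepsilon$ and pays one unit for each evaluation of $\nabla f$. Computation on known data is free, and any point may be returned. Our method never evaluates $f$.

Diakonikolas and Guzmán [7] studied this problem with a single regularizer, which left a gap between their upper and lower exponents. The manuscript [8, Theorem 1.2] and Pelleriti et al. [16, Theorem 5.3] reached the lower exponent by accumulating regularizers. Both use the composite acceleration theorem [7, Theorem 2] as a black box. These are the only earlier proofs we know that cover all $p\ge2$ and $1<\kappa\le2$.

### 1.2 Main results and scope

The following statement contains [8, Theorem 1.2], whose constant is allowed to depend on both $p$ and $\kappa$. Put

$$\beta=\frac{p}{\kappa p+\kappa-p},\qquad\text{so that}\qquad\frac1\beta=\kappa-1+\frac\kappa p.$$

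**Theorem 1.1** (Gradient-query upper bound)**.** *Let $f$ be convex and differentiable and satisfy (1.1) and (1.2), and let $\varepsilon>0$. The method of Section 3 returns a point $x$ with $\|\nabla f(x)\|_q\le\varepsilon$. It makes no query if $\varepsilon\ge LR^{\kappa-1}$. Otherwise the number of gradient queries is at most*

$$C_\kappa\left(\frac{LR^{\kappa-1}}{\varepsilon}\right)^{\beta},\tag{1.3}$$

*where $C_\kappa$ depends only on $\kappa$.*

The argument also gives the matrix bound of [8, Corollary 1.4], without the multicenter proximal problems used there.

**Corollary 1.2** (Schatten-$p$ upper bound)**.** *Theorem 1.1 holds on $\mathbb R^{m\times n}$ with the trace pairing and with the Schatten norms $\mathsf S_p,\mathsf S_q$ in place of $\ell_p,\ell_q$. The constant is unchanged, and the method needs one singular-value decomposition per query.*

**Contributions and proof mechanism.** We track the best rate of descent available at radius $r$,

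$$G(x,r)=\max_{u\in B(x,r)}\frac{f(x)-f(u)}{r}.\tag{1.4}$$

At radius $R$, a small objective gap makes $G$ small. At a small radius, $G$ is close to the gradient norm. The new step is Lemma 4.1, which connects these two scales: approximate minimization over a ball lets us halve the radius while increasing $G$ only by the normalized error.

This lemma replaces the accumulated regularizer, the minimizer-transport lemma, the conversion of objective error to distance, the path bound, and the sum of regularizer gradients in [8]. Because the objective never changes, composite acceleration is also unnecessary. The proof of Theorem 1.1 is contained in Sections 2–4 and assumes no convergence theorem from the literature.

## 2 Power geometry and the one-ball routine

This section proves the classical rate for minimizing $f$ over an $\ell_p$ ball. We need two elementary inequalities.

Convexity gives $f(y)-f(x)\le\langle\nabla f(y),y-x\rangle$, so (1.1) implies

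$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+L\|y-x\|^\kappa.\tag{2.1}$$

The second inequality is Clarkson's [4]:

$$\left\|\frac{x+y}2\right\|^p+\left\|\frac{x-y}2\right\|^p\le\frac{\|x\|^p+\|y\|^p}2.\tag{2.2}$$

It follows by summing over coordinates the scalar bounds

$$\left|\frac{a+b}2\right|^p+\left|\frac{a-b}2\right|^p\le\left(\frac{a^2+b^2}2\right)^{p/2}\le\frac{|a|^p+|b|^p}2,$$

which hold because $t\mapsto t^{p/2}$ is superadditive and convex on $[0,\infty)$.

**Lemma 2.1** (Minimization over one ball)**.** *Let $f$ be convex and differentiable and satisfy (1.1) with $L>0$. Given $c\in\mathbb R^d$, $r>0$, and an integer $N\ge1$, a deterministic routine with $N$ gradient queries returns $x\in B(c,r)$ such that*

$$f(x)\le\min_{B(c,r)}f+24Lr^\kappa N^{-1/\beta}.$$

This rate goes back to Nemirovskii and Nesterov [13]; see also [5]. The proof below is the standard estimate-sequence argument [14, 19], with the Hölder remainder absorbed in the manner of [6].

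### 2.1 Proof of the one-ball guarantee

*Proof of Lemma 2.1.* The function $F(z)=f(c+rz)/(Lr^\kappa)$ satisfies (1.1) with constant $1$. It suffices to minimize $F$ over $B=B(0,1)$ to accuracy $24N^{-1/\beta}$.

Set $\lambda=4N^{2-1/\beta}$, $\theta_k=2/(k+1)$, and $w_0=z_0=0$. For $k=1,\dots,N$, compute

$$\begin{aligned}
y_k&=(1-\theta_k)w_{k-1}+\theta_kz_{k-1},\\
z_k&=\arg\min_{z\in B}\Phi_k(z),\qquad\Phi_k(z)=\lambda\|z\|^p+\sum_{i=1}^k i\,h_i(z),\\
w_k&=(1-\theta_k)w_{k-1}+\theta_kz_k,
\end{aligned}\tag{2.3}$$

where $h_i(z)=F(y_i)+\langle\nabla F(y_i),z-y_i\rangle\le F(z)$. Return $c+rw_N$. All iterates lie in $B$. The minimizer $z_k$ is unique by (2.2) and does not depend on the values $F(y_i)$, so each iteration costs one gradient query.

Write $A_k=k(k+1)/2$, $m_k=\Phi_k(z_k)=\min_B\Phi_k$, and $t_k=\|z_k-z_{k-1}\|/2$. We compare the growth of $A_kF(w_k)$ with that of $m_k$.

Since $\|w_k-y_k\|=2\theta_kt_k$, inequality (2.1) gives

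$$F(w_k)\le h_k(w_k)+(2\theta_kt_k)^\kappa\le(1-\theta_k)F(w_{k-1})+\theta_kh_k(z_k)+(2\theta_kt_k)^\kappa.$$

Multiply by $A_k$ and use $A_k(2\theta_k)^\kappa\le8k^{2-\kappa}\le8N^{2-\kappa}$ to obtain

$$A_kF(w_k)\le A_{k-1}F(w_{k-1})+k\,h_k(z_k)+8N^{2-\kappa}t_k^\kappa.\tag{2.4}$$

Next, $\Phi_{k-1}$ is $\lambda\|\cdot\|^p$ plus an affine function, so (2.2) gives

$$m_{k-1}\le\Phi_{k-1}\!\left(\frac{z_{k-1}+z_k}2\right)\le\frac{m_{k-1}+\Phi_{k-1}(z_k)}2-\lambda t_k^p.$$

Since $\Phi_{k-1}(z_k)=m_k-k\,h_k(z_k)$, this reads

$$m_k\ge m_{k-1}+k\,h_k(z_k)+2\lambda t_k^p.\tag{2.5}$$

Finally, the choice of $\lambda$ and the inequality $\kappa\le p$ give

$$8N^{2-\kappa}t_k^\kappa=\frac{2\lambda}N\,(Nt_k^p)^{\kappa/p}\le\frac{2\lambda}N\,(1+Nt_k^p)=\frac{2\lambda}N+2\lambda t_k^p.$$

Subtracting (2.5) from (2.4) shows that $A_kF(w_k)-m_k$ increases by at most $2\lambda/N$ per iteration. It vanishes at $k=0$. Hence, for every $u\in B$,

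$$A_NF(w_N)\le m_N+2\lambda\le\Phi_N(u)+2\lambda\le A_NF(u)+3\lambda.$$

The lemma follows because $3\lambda/A_N\le6\lambda/N^2=24N^{-1/\beta}$. □

## 3 The shrinking-ball method

We now run the routine on balls of halving radius. If $\varepsilon\ge LR^{\kappa-1}$, the method returns $x_0$. This is valid because $\nabla f$ vanishes at the minimizer in (1.2), so $\|\nabla f(x_0)\|_*\le LR^{\kappa-1}$.

Assume from now on that $\Lambda=LR^{\kappa-1}/\varepsilon>1$, which forces $L,R>0$. Put $\rho=2^{-(\kappa-1)/2}<1$ and, for $s\ge1$,

$$r_s=2^{1-s}R,\qquad\varepsilon_s=(1-\rho)\rho^{s-1}\varepsilon,\qquad K_s=\frac{24Lr_s^{\kappa-1}}{\varepsilon_s}=\frac{24\Lambda}{1-\rho}\,\rho^{s-1}.\tag{3.1}$$

The tolerances $\varepsilon_s$ sum to $\varepsilon$, and $K_s$ decreases geometrically from $K_1>1$. Let $S$ be the last index with $K_S\ge1$.

**Shrinking-ball method.** For $s=1,\dots,S$, let $x_s$ be the output of Lemma 2.1 on $B(x_{s-1},r_s)$ with $N_s=\lceil K_s^\beta\rceil$ queries. Return $x_S$.

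Since $N_s^{-1/\beta}\le1/K_s$, every stage satisfies

$$x_s\in B(x_{s-1},r_s),\qquad f(x_s)\le\min_{B(x_{s-1},r_s)}f+\varepsilon_sr_s.\tag{3.2}$$

The balls after the first need not contain a global minimizer.

## 4 Proof of the upper bound

The analysis needs one fact about the quantity $G$ defined in (1.4). It uses only convexity and the triangle inequality.

**Lemma 4.1** (Radius halving)**.** *Let $r>0$ and $\eta\ge0$. If $y\in B(x,r)$ and $f(y)\le\min_{B(x,r)}f+\eta r$, then*

$$G(y,r)\le G(x,2r)+\eta.$$

*Proof.* Let $u\in B(y,r)$. Then $u\in B(x,2r)$, so the midpoint $(x+u)/2$ lies in $B(x,r)$. By the hypothesis and convexity, $f(y)\le\frac12(f(x)+f(u))+\eta r$. Therefore

$$\frac{f(y)-f(u)}r\le\frac{f(x)-f(u)}{2r}+\eta\le G(x,2r)+\eta.\qquad\square$$

*Proof of Theorem 1.1.* The first ball contains a global minimizer, so (3.2) gives $G(x_1,r_1)\le\varepsilon_1$. For $2\le s\le S$, Lemma 4.1 and (3.2) give $G(x_s,r_s)\le G(x_{s-1},r_{s-1})+\varepsilon_s$. Thus

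$$G(x_S,r_S)\le\varepsilon_1+\dots+\varepsilon_S.$$

Choose a unit vector $v$ with $\langle\nabla f(x_S),v\rangle=\|\nabla f(x_S)\|_*$. Inequality (2.1) with $x=x_S$ and $y=x_S-r_Sv$ yields

$$\|\nabla f(x_S)\|_*\le G(x_S,r_S)+Lr_S^{\kappa-1}.$$

Since $K_{S+1}<1$, we have $Lr_S^{\kappa-1}\le2Lr_{S+1}^{\kappa-1}<\varepsilon_{S+1}$. Hence

$$\|\nabla f(x_S)\|_*\le\varepsilon_1+\dots+\varepsilon_{S+1}<\varepsilon.$$

It remains to count queries. Every executed stage has $K_s\ge1$, so $N_s\le2K_s^\beta$ and

$$\sum_{s=1}^SN_s\le\frac2{1-\rho^\beta}\left(\frac{24\Lambda}{1-\rho}\right)^\beta.\tag{4.1}$$

Because $1/2\le\beta\le1/(\kappa-1)$, this proves (1.3) with

$$C_\kappa=\frac2{1-\sqrt\rho}\left(\frac{24}{1-\rho}\right)^{1/(\kappa-1)}.\qquad\square$$

## 5 Explicit implementation and extensions

This section solves the one auxiliary problem in the method and then changes the norm. None of it is needed for Theorem 1.1.

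### 5.1 Closed-form steps

Let $g=\sum_{i\le k}i\,\nabla F(y_i)$. The point $z_k$ in (2.3) minimizes $\lambda\|z\|^p+\langle g,z\rangle$ over the unit ball. If $g=0$, then $z_k=0$. Otherwise let $v(g)$ be the unit vector with $\langle g,v(g)\rangle=\|g\|_*$, namely

$$v(g)_j=\operatorname{sign}(g_j)\,|g_j|^{q-1}/\|g\|_q^{q-1}.$$

On the sphere $\|z\|=t$, the minimum is $\lambda t^p-t\|g\|_*$, attained at $-t\,v(g)$. Minimizing over $t\in[0,1]$ gives

$$z_k=-\min\left\{1,\left(\frac{\|g\|_*}{p\lambda}\right)^{1/(p-1)}\right\}v(g).\tag{5.1}$$

The method therefore stores $O(1)$ vectors. Each query is accompanied by $O(d)$ arithmetic operations and evaluations of real powers.

### 5.2 Schatten geometry and other norms

*Proof of Corollary 1.2.* The only special property of the norm used in Sections 2–4 is (2.2). The Clarkson–McCarthy inequality [12] states that, for $2\le p<\infty$ and square matrices $X,Y$,

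$$\|X+Y\|_{\mathsf S_p}^p+\|X-Y\|_{\mathsf S_p}^p\le2^{p-1}\left(\|X\|_{\mathsf S_p}^p+\|Y\|_{\mathsf S_p}^p\right).$$

This is (2.2) for $\mathsf S_p$, and padding with zeros extends it to rectangular matrices. Since $\mathsf S_q$ is dual to $\mathsf S_p$, the query bound follows.

If $g=P\operatorname{Diag}(\sigma)Q^\top\ne0$ is a singular-value decomposition, then (5.1) holds with $v(g)=P\operatorname{Diag}(\sigma^{q-1})Q^\top/\|\sigma\|_q^{q-1}$. □

*Remark* 5.1 (A reduction in every norm). Sections 3 and 4 use the inner routine only through its guarantee. Take any norm on $\mathbb R^d$ in which some routine satisfies Lemma 2.1 with error $MLr^\kappa N^{-1/b}$, where $M\ge2$ and $b>0$. The same argument reaches dual gradient norm $\varepsilon$ within the bound (4.1), with $M$ and $b$ in place of $24$ and $\beta$. Thus a polynomial rate for function values over balls always transfers to gradient norms with no logarithmic loss.

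## 6 Related work

We separate the sources of the theorem from the precedents for the present argument.

The rate in Theorem 1.1 is due to [8] and [16], and the Schatten bound appears in [8]. Their method descends from the Euclidean recursive and accumulative regularization of Allen-Zhu [1] and Lan, Ouyang, and Zhang [11]. We keep the multiscale accounting of [8, 16], including the halving radii and the ratio $2^{-(\kappa-1)/2}$. For $\kappa=2$, Yang and Yang [20] and Pelleriti et al. [16, Theorem 4.2] obtain the rate by extending mirror duality [10]. The mirror-dual bound in [16] has a worse exponent when $\kappa<2$.

Repeated minimization over balls is an established scheme, studied for example by Carmon et al. [3]. The closest precedent we know for Lemma 4.1 is a result of Gruntkowska and Richtárik [9, Theorem 3(iv)]: in any norm, exact minimization over a ball centered at the current point does not increase the dual gradient norm. Lemma 4.1 is a counterpart that tolerates errors in function value, obtained by replacing the gradient norm with $G$ and halving the radius.

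Richtárik and Li [17] give further stationarity bounds for exact ball steps. Richtárik and Qian [18] analyze linearized ball steps using comparison points along segments. The quantity $G$ is the minimization analogue of the normalized duality gap of Applegate, Hinder, Lu, and Lubin [2].

## 7 Limitations

- **Lower bounds.** We prove only the upper bound. The conditional minimax comparison in [8] is not revisited.
- **Known parameters.** As in [8, Theorem 1.2], the method uses $L,R,p,\kappa,\varepsilon$.
- **Constants and precision.** We have not optimized $C_\kappa$, and it diverges as $\kappa\downarrow1$. The steps are explicit, but rounding errors are not analyzed.

## 8 Conclusion

The dimension-free exponent $p/(\kappa p+\kappa-p)$ for small gradients follows from the classical rate for function values over a ball, one midpoint inequality, and a geometric sum. The geometry of $\ell_p$ enters only through Clarkson's inequality in the inner routine. The passage from function values to gradients works in every norm.
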